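# Theoretical Analysis of the Original Yarowsky Algorithm: Objective, Convergence and Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Yarowsky algorithm repeatedly trains a decision list and relabels each unlabeled instance by its most confident rule. Earlier analyses cover only variants of it, and neither an objective function nor a proof of termination was known for the original. We prove that it always terminates, because it lexicographically increases the sorted vector of rule scores. It does not minimize the cross entropy proposed by Abney, which answers a question of Haffari and Sarkar. With two labels and $u$ unlabeled instances, its worst-case number of rounds is $2^{\Theta(u)}$ and computing its output is PSPACE-complete, even with three features per instance. With two features per instance, quadratically many rounds suffice if labels are never withdrawn.

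**Keywords:** machine learning, semi-supervised learning, self-training, Yarowsky algorithm, decision list, convergence

## 1 Introduction

In many learning tasks labels are scarce and unlabeled instances are plentiful. Bootstrapping methods train on a few labeled seeds, label the instances on which they are confident, and train again. Two algorithms founded this line of work. Co-training [1] uses two classifiers that label instances for each other. The earlier Yarowsky algorithm [2] uses one decision list, ordered by the precision of its rules on the current labels. It was introduced for word sense disambiguation and later applied to tasks such as named entity classification [3].

Co-training has been analyzed under conditional independence [1, 4], weak dependence [5] and expansion [6]. For the Yarowsky algorithm, more basic questions have stayed open. The algorithm can revise or withdraw a label at any time, so it is not clear that it stops. Yarowsky [2] asserted convergence without proof. Abney [7] found objective functions for several variants, but not for the original. Haffari and Sarkar [8] analyzed further variants, and recorded as unknown whether the original decision list learner minimizes Abney's cross entropy. Whitney and Sarkar [9] designed a new variant around a graph propagation objective. The difficulty is that the original algorithm follows the single most confident rule, whereas the known objectives rest on sums or products over rules.

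Our approach is related to the work of Wang and Zhou [10] on disagreement-based learning. They measure progress by the disagreement between a teacher and the classifier trained on its labels, and argue that teaching does not increase it (their Theorem 2). They also observe that following the more confident of two classifiers is the same as adding their margins (their Section 5). We regard every rule of the decision list as a classifier that teaches the others through the instances they share. A monotonicity argument resembling the first idea, applied to the most confident teacher that changes a label, yields the missing objective. The second yields fast convergence when each instance has two features. With three features the most confident rule can overrule two others at once, and we show that this makes the algorithm exponentially slow.

### 1.1 Our Focus and Main Results

We address four issues.

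1. *Does the original algorithm converge, and what does it optimize?* It converges for every data set, number of labels, smoothing constant and threshold. Its objective is the sorted vector of rule scores in lexicographic order (Section 2.1).
2. *Does it minimize Abney's cross entropy?* It does not. A complete run can multiply the cross entropy by an arbitrarily large factor (Section 2.2).
3. *When is convergence fast?* With two features per instance and no withdrawal of labels, the number of rounds is at most quadratic in the number of instances (Section 3).
4. *How slow can it be?* With three features per instance and two labels, the worst case is $2^{\Theta(u)}$ rounds on $u$ unlabeled instances, even if no label is withdrawn. Deciding the final label of an instance is PSPACE-complete (Section 4).

### 1.2 Organization

Section 2 defines the algorithm and studies its objective. Sections 3 and 4 bound the number of rounds for data with two and three views. Section 5 concludes.

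## 2 General Analysis on the Yarowsky Algorithm

Let $L$ be a finite set of labeled seeds and $U$ a finite set of unlabeled instances. There are $K\ge2$ labels, written $+$ and $-$ when $K=2$. Each instance $x$ has a finite nonempty set $F_x$ of features, and $X_f$ is the set of instances with feature $f$. The data have *$k$ views* if the features can be divided into $k$ groups so that each instance has at most one feature from each group. Thus a view here is one categorical attribute.

A *labeling* $Y$ gives each seed its label, and each $x\in U$ either a label or the symbol $\bot$ (unlabeled). Let $n_{fj}(Y)$ count the instances of $X_f$ with label $j$, and let $n_f(Y)=\sum_j n_{fj}(Y)$. A *rule* is a pair $(f,j)$. It *covers* $X_f$, and its *score* is the smoothed precision

$$\theta_{fj}(Y)=\frac{n_{fj}(Y)+\epsilon}{n_f(Y)+K\epsilon},\qquad \epsilon>0 .$$

So $1-\theta_{fj}(Y)$ is the smoothed disagreement between the rule and $Y$.

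**Algorithm 1 (the original Yarowsky algorithm).**

*Input:* $L$, $U$, $\epsilon>0$, a threshold $\zeta\in[0,1)$, and a fixed order on rules for breaking ties.

*Initialize:* $Y^0(x)=\bot$ for all $x\in U$.

*For rounds $t=0,1,2,\dots$:*

1. List the rules whose score under $Y^t$ exceeds $\zeta$, in order of decreasing score.
2. The *teacher* of $x\in U$ is the first listed rule that covers it. Let $Y^{t+1}(x)$ be the teacher's label, or $\bot$ if $x$ has no teacher.
3. Stop if $Y^{t+1}=Y^t$.

As in [7, 8], we omit the optional discourse step of [2]. Those two papers also use the normalized prediction

$$\pi_x(j)=\frac{\max_{f\in F_x}\theta_{fj}}{\sum_{j'}\max_{f\in F_x}\theta_{fj'}} .$$

The *modified algorithm* (Y-1/DL-0 in the terminology of [7]) lists all rules. It gives $x$ its teacher's label if $x$ is already labeled or $\max_j\pi_x(j)>1/K$, and otherwise leaves $x$ unlabeled. It never withdraws a label. "Both algorithms" will mean the original and the modified one.

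### 2.1 Objective and Convergence

A round may lower many scores, including those of teachers. The next lemma identifies a score that must rise.

**Lemma 1.** *Consider a round $Y\to Y'$ of either algorithm, with list $r_1,r_2,\dots$. Suppose that some instance with a teacher changes its label, and let $r_i$ be the earliest teacher of such an instance. Then*

$$\theta_{r_h}(Y')=\theta_{r_h}(Y)\ \text{ for } h<i,\qquad \theta_{r_i}(Y')>\theta_{r_i}(Y).$$

**Proof.** Let $x$ be a changed instance covered by $r_h$ with $h\le i$. Its teacher is no later than $r_h$. By the choice of $i$, we have $h=i$ and the teacher is $r_i$. Hence no instance covered by $r_1,\dots,r_{i-1}$ changes, and every changed instance covered by $r_i=(f,j)$ receives label $j$.

A change from another label to $j$ adds one to the numerator of $\theta_{fj}$. A change from $\bot$ to $j$ adds one to both numerator and denominator. Since $\theta_{fj}<1$, either change raises it strictly, and at least one change occurs. $\square$

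Let $\Psi(Y)$ be the vector of the numbers $\max\{\theta_r(Y),\zeta\}$ over all rules $r$, sorted in nonincreasing order. For the modified algorithm, take $\zeta=0$.

**Theorem 1.** *In both algorithms, every round that changes the labeling strictly increases $\Psi$ in lexicographic order, except that the last such round may leave $\Psi$ unchanged. Both algorithms stop within $(K+1)^{|U|}$ rounds.*

**Proof.** Consider a round $Y\to Y'$ with $Y'\ne Y$.

Suppose first that an instance with a teacher changes, and take $i$ from Lemma 1. The first $i$ entries of $\Psi(Y)$ are the scores of $r_1,\dots,r_i$. None of these scores falls, so each of the first $i$ entries of $\Psi(Y')$ is at least the corresponding entry of $\Psi(Y)$. One score rises, so the sum of the first $i$ entries strictly increases. Hence $\Psi(Y')$ is lexicographically larger.

Otherwise, only instances without a teacher change. This can happen only in the original algorithm. All listed rules keep their scores, and the entries of the other rules were $\zeta$ and cannot fall. If an unlisted rule rises above $\zeta$, then $\Psi$ strictly increases. If none does, $\Psi$ is unchanged and the next round has the same list. That round produces $Y'$ again, and the algorithm stops.

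Since $\Psi$ takes finitely many values, both algorithms stop. They are deterministic, so no labeling occurs twice before the stopping round. There are $(K+1)^{|U|}$ labelings. $\square$

**Remark:** The algorithm reduces the disagreement of its best rule, then that of its second best, and so on. The objective also has a scalar form. On a fixed data set, for all large $\beta$, the sum $\sum_r\exp(\beta\max\{\theta_r,\zeta\})$ orders labelings exactly as $\Psi$ does. The proof needs only that the score of $(f,j)$ depends on the labels in $X_f$ alone, and strictly increases when one of them changes to $j$. It therefore also covers smoothed log-likelihood ratios and positively weighted instances.

### 2.2 Why Cross Entropy is Not the Objective

Let $\phi_x$ be the point mass on $Y(x)$, or the uniform distribution if $Y(x)=\bot$. Abney's objective is

$$H(Y,\theta)=\sum_{x\in L\cup U}\sum_j\phi_x(j)\ln\frac1{\pi_x(j)} .$$

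Haffari and Sarkar [8, Section 3.1] left open whether the decision list learner above minimizes $H$. Write $\theta^t=\theta(Y^t)$.

**Theorem 2.** *For every $\epsilon>0$, $\zeta\in[0,1)$ and $C>0$, there is a data set with two labels on which both algorithms stop at $Y^1$ and*

$$H(Y^1,\theta^1)>C\cdot\max\{H(Y^0,\theta^0),\,H(Y^1,\theta^0)\}.$$

**Proof.** Take features $f,g_1,\dots,g_k$. There are $m+1$ positive seeds whose only feature is $f$. For each $i$ there are $m$ negative seeds whose only feature is $g_i$. There are $k$ unlabeled instances, each with all $k+1$ features.

Fix $k$ and let $m\to\infty$. The rule $(f,+)$ has the unique highest score under $Y^0$, and that score exceeds $\zeta$. So $Y^1$ labels all of $U$ positive. The same rule is highest under $Y^1$, so both algorithms stop.

Under both $\theta^0$ and $\theta^1$, we have $\pi_x\to(\frac12,\frac12)$ for $x\in U$. These instances contribute $k\ln2+o(1)$ to each of the three values of $H$. The positive seeds contribute $\epsilon+o(1)$ to each. The seeds of $g_i$ contribute

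$$m\ln\frac{m+2\epsilon}{m+\epsilon}\to\epsilon\ \text{ under }\theta^0,\qquad m\ln\frac{m+k+2\epsilon}{m+\epsilon}\to k+\epsilon\ \text{ under }\theta^1 .$$

Thus $H(Y^0,\theta^0)$ and $H(Y^1,\theta^0)$ tend to $(k+1)\epsilon+k\ln2$, while $H(Y^1,\theta^1)$ tends to that value plus $k^2$. Choose $k$ large and then $m$ large. $\square$

**Remark:** Already $k=1$, which is a data set with two views, gives a strict increase.

### 2.3 Why the Threshold Must be Applied to Rules

Algorithm 1 compares $\zeta$ with the score of a rule. The generic scheme of [7] compares it with $\pi_x$, labeling $x$ exactly when $\max_j\pi_x(j)>\zeta$. If $\pi_x$ is normalized, this is a different procedure.

**Proposition 1.** *For every $\epsilon>0$ and $\zeta\in(\frac12,\frac23)$, the procedure that thresholds the normalized prediction cycles on some data set.*

**Proof.** Let $U$ consist of disjoint sets $A$ and $B$ of size $m$. One feature covers $A$ and $m$ negative seeds, and another covers $B$ and $m$ positive seeds. For each $x\in A$ add a feature covering $\{x\}\cup B$. For each $x\in B$ add a feature covering $\{x\}\cup A$.

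Let $m\to\infty$. Under $Y^0$, the best negative score at $x\in A$ tends to $1$ and the best positive score is $\frac12$. So $\pi_x(-)\to\frac23$, and $Y^1$ labels $A$ negative. By symmetry it labels $B$ positive. Under $Y^1$, the best scores of both labels tend to $1$ at every $x\in U$. So $\pi_x\to(\frac12,\frac12)$, and $Y^2=Y^0\neq Y^1$ for large $m$. $\square$

**Remark:** Normalization lets a weaker rule veto a stronger one, so Lemma 1 fails.

## 3 Analysis on Data with Two Views

When an instance has two features, its teacher gains at least as much confidence-weighted agreement as the other feature loses. This gives a quadratic potential. Let $\Delta=\max_f|X_f|$.

**Theorem 3.** *Suppose every $x\in U$ has at most two features. Then the modified algorithm stops within $2|U|(\Delta+K\epsilon)+|U|+1$ rounds. So does the original algorithm if $\zeta<1/K$.*

**Proof.** Every feature has a rule of score at least $1/K$. So in both cases every instance of $U$ has a teacher, and no label is withdrawn. Put $T_f=n_f+K\epsilon$ and

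$$Q(Y)=\sum_fT_f(Y)\max_j\theta_{fj}(Y)^2 .$$

Let $Y,Y'$ be any two labelings, and let primes mark quantities under $Y'$. Let $(f,j_f)$ be the first rule of $f$ in the order given by $Y$. Put $p_f=\theta_{fj_f}(Y)$ and $p'_f=\theta_{fj_f}(Y')$. The identity

$$T'p'^2-Tp^2=T'(p'-p)^2+2p\,(T'p'-Tp)-p^2(T'-T)$$

gives

$$Q(Y')-Q(Y)\ge\sum_fT'_f(p'_f-p_f)^2+\sum_f\Big[2p_f(n'_{fj_f}-n_{fj_f})-p_f^2(n'_f-n_f)\Big].\tag{1}$$

The second sum splits into contributions of the instances on which $Y$ and $Y'$ differ.

First take $Y'=Y^0$. Each such instance contributes at least $p_f^2-2p_f\ge-1$ for each of its features. Hence $Q(Y)\le Q(Y^0)+2|U|$ for every $Y$.

Now let $Y\to Y'$ be a round, and let $x$ change. Its teacher is $(f,j_f)$ for some $f\in F_x$. Its other feature $g$, if there is one, has $p_g\le p_f$.

- If $x$ had another label, it contributes at least $2p_f-2p_g\ge0$.
- If $x$ was unlabeled, it contributes at least $2p_f-p_f^2-p_g^2\ge0$.

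If there is no other feature, the terms in $p_g$ are absent. So $Q$ never decreases.

At most $|U|$ rounds label a new instance. In any other round that changes the labeling, all $T_f$ stay fixed. The rule $r_i$ of Lemma 1 is a teacher, so it has the form $(f,j_f)$, and its score rises by at least $1/T_f$. By (1), $Q$ rises by at least $1/(\Delta+K\epsilon)$. There are therefore at most $2|U|(\Delta+K\epsilon)$ such rounds. One more round detects that nothing changes. $\square$

**Remark:** With a third feature $g'$, the bound on the contribution of $x$ becomes $2p_f-2p_g-2p_{g'}$, which can be negative. The next section exploits this case.

## 4 Analysis on Data with Three Views

We define a class of Boolean networks that can run for exponentially many steps, and then simulate them on data with three views.

### 4.1 Priority Networks

**Definition 1.** A *priority network* has Boolean nodes $z_1,\dots,z_M$, where a larger index means a higher node. Node $v$ has a conjunction $A_v$ of literals on distinct higher nodes, and a conjunction $B_v$ of literals on distinct lower nodes. An empty conjunction is true. The network starts from $z(0)=0$ and evolves by

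$$z_v(t+1)=A_v(z(t))\wedge\big(z_v(t)\vee B_v(z(t))\big).\tag{2}$$

Its *span* is the largest $|u-v|$ such that $z_u$ occurs in $A_v$ or $B_v$.

Lower nodes can help to switch a node on, but only higher nodes can switch it off. This mirrors the asymmetry in Lemma 1.

**Lemma 2.** *Let $G:\{0,1\}^\ell\to\{0,1\}^\ell$ be given by a Boolean circuit, and let $\xi\in\{0,1\}^\ell$ and $n\ge1$. In time polynomial in $n$ and the circuit size, one can build a priority network with $\ell+1$ output nodes that are all $0$ up to some time $\tau\ge2^n$ and equal $(1,G^{2^n}(\xi))$ at all later times. For $\ell=0$, it has $5n+4$ nodes and span at most $9$.*

**Proof.** The network has stages $n,n-1,\dots,0$ from top to bottom. Stage $i$ computes the iterate $G^{2^i}$ by running stage $i-1$ twice.

For $i\ge1$, the nodes of stage $i$ from top to bottom are a start signal $g_i$, a memory $m_i=(m_i^0,\dots,m_i^\ell)$, a flag $b_i$, an output $y_i=(y_i^0,\dots,y_i^\ell)$, and a reset signal $p_i$. The top node $g_n$ has no inputs. The other conjunctions are as follows.

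| Node | $A$ | $B$ |
|---|---|---|
| $m_i^k$ | $g_i$ | $\neg b_i\wedge g_{i-1}\wedge y_{i-1}^k$ |
| $b_i$ | $g_i\wedge m_i^0$ | $\neg y_{i-1}^0$ |
| $y_i^k$ | $g_i\wedge b_i$ | $y_{i-1}^k$ |
| $p_i$ | $g_i\wedge m_i^0\wedge\neg b_i$ | true |
| $g_{i-1}$ | $g_i\wedge\neg p_i$ | true |

The *argument* $\xi_i$ of stage $i$ is the following function of the memories. Put $\xi_n=\xi$. Put $\xi_{i-1}=(m_i^1,\dots,m_i^\ell)$ if $m_i^0=1$, and $\xi_{i-1}=\xi_i$ otherwise.

In stage $0$ every $B$ is empty. Below $g_0$ place a circuit that computes $G(\xi_0)$ from the memories. Write it with AND gates on literals, in $d\ge2$ layers, each reading only the preceding layer. Its outputs satisfy $o(t)=G(\xi_0(t-d))$ for $t\ge d$. Below it place a timer $a_1,\dots,a_d$, with $A=g_0$ for $a_1$ and $A=g_0\wedge a_{j-1}$ for $a_j$, $j\ge2$. Last come $y_0^0$ with $A=g_0\wedge a_d$, and $y_0^k$ with $A=g_0\wedge a_d\wedge o^k$ for $k\ge1$.

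For $\ell=0$, omit the circuit and take $d=2$. All inputs then come from the same or an adjacent stage, which gives the stated size and span.

Let $\tau_0=d+1$ and $\tau_i=2\tau_{i-1}+9$. We prove the following claim by induction on $i$.

*Claim. Let $1\le t_0\le t_1$. Suppose $g_i(t_0-1)=0$, $g_i=1$ on $[t_0,t_1]$, and $\xi_i=x$ on $[t_0,t_1-2]$. Then for $t\in[t_0,t_1+1]$, the output $y_i(t)$ is $0$ if $t<t_0+\tau_i$, and is $(1,G^{2^i}(x))$ otherwise.*

For $i=0$ and $t$ in this range, $a_j(t)=1$ exactly when $t\ge t_0+j$. So $y_0(t)=0$ for $t\le t_0+d$. For later $t$ we have $y_0(t)=(1,G(\xi_0(t-1-d)))$, and $t_0\le t-1-d\le t_1-2$.

For $i\ge1$, shift time so that $t_0=0$. Write $\tau=\tau_{i-1}$, $x'=G^{2^{i-1}}(x)$ and $x''=G^{2^i}(x)$. Since $g_i(-1)=0$, all of $m_i,b_i,y_i,p_i,g_{i-1}$ are $0$ at time $0$. At times $1,\dots,t_1+1$, their nonzero values and those of $y_{i-1}$ are exactly the following.

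| Node | Nonzero values |
|---|---|
| $g_{i-1}$ | $1$ on $[1,\tau+3]$ and from $\tau+8$ on |
| $y_{i-1}$ | $(1,x')$ on $[\tau+1,\tau+4]$, and $(1,x'')$ from $2\tau+8$ on |
| $m_i$ | $(1,x')$ from $\tau+2$ on |
| $p_i$ | $1$ on $[\tau+3,\tau+6]$ |
| $b_i$ | $1$ from $\tau+6$ on |
| $y_i$ | $(1,x'')$ from $2\tau+9$ on |

We check the table by induction on $t$. Every row except that of $y_{i-1}$ follows directly from (2) and the values at time $t-1$. The value $y_{i-1}(0)$ plays no role, because $g_{i-1}$, $m_i^0$ and $b_i$ are then $0$.

If $g_{i-1}(t-1)=0$, then $y_{i-1}(t)=0$. Otherwise apply the claim for $i-1$ to the current run of $g_{i-1}$, cut off at time $t-1$. In the first run it needs the argument only at times up to $\min\{\tau+1,t_1-2\}$, where $\xi_{i-1}=\xi_i=x$. In the second run $\xi_{i-1}=x'$. This gives the row of $y_{i-1}$, and the last row proves the claim.

Finally, $g_n$ is $0$ at time $0$ and $1$ afterwards. The claim with $i=n$ and $t_0=1$ proves the lemma, since $\tau_n\ge2^n$. $\square$

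### 4.2 Simulating Priority Networks by Label Propagation

The basic device is a feature that receives a label on $3w$ instances and passes it to $2w$ instances. Two further features each see all of those $2w$ instances, which is where the third view is used. Each layer therefore multiplies the number of instances carrying the label by $4/3$.

If an algorithm stops, we continue its sequence of labelings as a constant sequence. Implicit constants below may depend on $\epsilon$ and $\zeta$.

**Lemma 3.** *Fix $\epsilon>0$ and $\zeta\in[0,1)$. For every priority network with $M$ nodes and span at most $\sigma$, where $\sigma\ge2$, there are a data set with three views and two labels, an integer $D\ge1$, and instances $x_1,\dots,x_M\in U$ such that both algorithms satisfy*

$$Y^{t+1}(x_v)=+\iff z_v(\lceil t/D\rceil)=1\qquad\text{for all }t\ge0 .$$

*No label is ever withdrawn. There are at most $M\sigma^{O(1)}$ features and unlabeled instances, and at most $M^2\sigma^{O(1)}$ seeds. For rational $\epsilon$ and $\zeta$, the construction takes time polynomial in $M$ and $\sigma$.*

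**Proof.** Let $h$ be the least integer with $(4/3)^h\ge4\sigma(10\sigma+7)$, and put

$$D=h+1,\qquad w_j=4\cdot2^j3^{h-j}\ \ (0\le j\le h),\qquad q=\Big\lceil\frac{(10\sigma+6)w_0}{w_h}\Big\rceil,\qquad W=qw_h,$$

$$\eta=\frac{1-\max\{\zeta,1/2\}}4,\qquad Z=\Big\lceil\frac{(2\sigma+2)W}{\eta}\Big\rceil .$$

*Step 1: Unlabeled instances.* For each node $v$ and sign $s\in\{+,-\}$, create a tree $(v,s)$ of features. It is a complete binary tree of depth $h$, with one extra child below each feature of depth $h$. A feature at depth $j$ has *sign* $(-1)^js$.

Each feature $f$ at depth $j\le h$ has an *output block*, also said to have depth $j$. It consists of $w_j$ new unlabeled instances whose features are $f$ and its children. We call it the *input block* of those children.

Put each root in view 1. Put two siblings in the two views not used by their parent. Put each extra child in view 2 or 3, different from its parent. At least $2^{h-1}$ blocks of depth $h$ then have no feature in view 1. Since

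$$2\sigma q\le2\sigma(10\sigma+7)(3/2)^h\le2^{h-1},$$

each tree has $2\sigma$ disjoint groups of $q$ such blocks. We call these groups *wires*. A wire has $W$ instances.

For each literal of node $v$ and each sign $s$, add the root of $(v,s)$ as a feature to all instances of an unused wire. Take the wire from tree $(u,s)$ if the literal is $z_u$, and from tree $(u,-s)$ if it is $\neg z_u$. We say that the root *reads* this wire. Each tree supplies at most $2\sigma$ wires, and the data still have three views.

Finally, give each feature of even depth $j$ a *ballast* of $10^jZ$ unlabeled instances that have no other feature. The ballast will determine the outcome of round 0.

*Step 2: Seeds.* Put

$$N_0=\Big\lceil\frac{10Mw_0+3Z+2\epsilon}{\eta}\Big\rceil,\quad N_j=10^jN_0,\quad T_j=N_j+2\epsilon,\quad \delta=\frac{w_0}{T_0},\quad c_v=1-2\eta+10v\delta .$$

Since $\eta\le1/8$, we have $N_0\ge16\epsilon$, and so $T_{j+1}>8T_j$. Also $T_j\le10^jT_0$.

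Let $f$ have depth $j$ in a tree of node $v$, and put $u_f=|X_f\cap U|$. Define $\mu_f$ as the size of its ballast plus the following amount:

- half the total size of its input and output blocks, if $f$ is not a root;
- $kW-w_0$, if $f$ is a root that reads $k$ wires.

Let $P_f$ be an integer nearest to $c_vT_j-\mu_f-\epsilon$. Give $f$ exactly $P_f$ seeds of its own sign and $N_j-u_f-P_f$ seeds of the opposite sign, all with no other feature. For real $w$, define

$$S_f(w)=\frac{P_f+w+\epsilon}{T_j}=c_v+\frac{w-\mu_f+e_f}{T_j},\qquad |e_f|\le\tfrac12 .\tag{3}$$

Apart from its ballast, $f$ covers at most $2\sigma W+2w_0\le Z$ instances of $U$. So for $0\le w\le u_f$ we have $|w-\mu_f+e_f|\le u_f+w_0+1\le3\cdot10^jZ$. The choice of $N_0$ then gives

$$\max\{\zeta,\tfrac12\}<1-3\eta\le S_f(w)\le1-\eta .\tag{4}$$

Taking $w=0$ in (4) shows $P_f\ge0$. Taking $w=u_f$ and using $\eta T_j\ge2\epsilon$ shows $P_f+u_f\le N_j$. So both seed counts are nonnegative.

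By the *score of $f$* we now mean the score of the rule that pairs $f$ with its sign. When all of $U$ is labeled, this score is $S_f(w)$, where $w$ counts the instances of $X_f\cap U$ that carry the sign of $f$. In round 0 the score is $\theta=(P_f+\epsilon)/(T_j-u_f)$, which equals $S_f(w)$ at $w=\theta u_f$. In both cases (4) applies. Each instance of $U$ is therefore taught the sign of its highest-scoring feature. In particular, ballast always receives the sign of its feature.

Call $[c_v-3\delta,c_v+3\delta]$ the *band* of $v$. The bands are disjoint and ordered like the nodes. Call a feature of node $v$ *low* if its score is less than $c_v-(10\sigma+3)\delta$. A low feature lies below the band of every node $u\ge v-\sigma$.

*Step 3: Round 0.* A feature of odd depth $j$ has no ballast. Its input and output blocks have total size at most $\frac53w_{j-1}$, so

$$|w-\mu_f+e_f|\le\tfrac56w_{j-1}+\tfrac12\le w_{j-1}.\tag{5}$$

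Its score is therefore in the band of its node.

For a feature of even depth $j$, the ballast contributes $(\theta-1)10^jZ\le-\eta10^jZ$ to $w-\mu_f$. Hence

$$w-\mu_f+e_f\le2\sigma W+4w_0-(2\sigma+2)10^jW\le-10^jW .$$

Its score is at most $c_v-W/T_0\le c_v-(10\sigma+6)\delta$, so it is low. This includes all roots.

Every block of tree $(v,s)$ has a feature of odd depth, and all its features of odd depth have sign $-s$. So $Y^1$ labels every block of $(v,s)$ with $-s$. There is no tie between the two labels. Both algorithms thus label all of $U$ in round 0, and by (4) they agree from then on.

*Step 4: Later rounds.* Suppose that each block and each wire carries a single label, as is true under $Y^1$. Three facts determine the next labeling.

(a) *A feature that is not a root lies in its band. If it has children, the best of it and its children has the sign carried by its input block.*

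The ballast now cancels in $w-\mu_f$, so (5) holds at every depth $j\ge1$. This proves the first statement. Let $1\le j\le h$. Since $w_{j-1}=\frac32w_j$, we have $w-\mu_f\ge w_j/4$ if the input block carries the sign of $f$, and $w-\mu_f\le-w_j/4$ otherwise. This holds whatever the output block carries.

As $w_j\ge4$, the score of $f$ is accordingly above or below $c_v$ by at least $w_j/(8T_j)$. By (5), its children are within $w_j/T_{j+1}<w_j/(8T_j)$ of $c_v$. So $f$ beats its children in the first case and loses to them in the second. Their sign is opposite to that of $f$, which proves the second statement.

(b) *Call a root on if every wire it reads carries its sign. A root that is on lies in its band and above its children. Any other root is low.*

If the root is on, then $w-\mu_f\in\{w_0,2w_0\}$. Otherwise $w-\mu_f\le2w_0-W\le-(10\sigma+4)w_0$. Both statements follow from (3) and (5).

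(c) *Suppose a root of node $v$ reads a wire of node $u$. The root teaches this wire exactly when $u<v$ and the root is on.*

The other features on the wire lie in the band of $u$ by (a), so this follows from (b).

*Step 5: The simulation.* For $t\ge1$, let $\rho_v(t)$ indicate that the root of $(v,+)$ is on under $Y^t$. For $t\le0$, put $\rho_v(t)=0$. Step 3 and facts (a)–(c) give the following statements by induction on $t\ge1$.

- Under $Y^t$, each block of depth $j$ in tree $(u,s)$ carries $s$ if $\rho_u(t-1-j)=1$, and $-s$ otherwise.
- The only exception is a wire read by a root of a higher node $v$ with $\rho_v(t-1)=1$. Such a wire carries the sign of that root.
- The two roots of a node are either both on or both not on.

Indeed, outside the exception, the wiring in Step 1 makes a wire carry its reader's sign exactly when its literal is true at $\rho(t-D)$. This condition is the same for both roots of a node. It also gives

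$$\rho_v(t)=A_v(\rho(t-D))\wedge\big(\rho_v(t-1)\vee B_v(\rho(t-D))\big).$$

We deduce by induction that $\rho(t)=z(\lceil t/D\rceil)$ for all $t>-D$. This holds for $-D<t\le0$. If $\lceil t/D\rceil=k\ge1$, then $\rho(t-D)=z(k-1)$, and $\rho_v(t-1)$ is $z_v(k-1)$ or $z_v(k)$. For fixed truth values $A,B$, the map $a\mapsto A\wedge(a\vee B)$ is idempotent. So $\rho_v(t)=z_v(k)$ in either case.

Take $x_v$ from the output block of the root of $(v,+)$. Then $Y^{t+1}(x_v)=+$ exactly when $\rho_v(t)=1$.

Finally, $h=O(\log\sigma)$, so $10^h$, $W$ and $Z$ are $\sigma^{O(1)}$, and $N_0\le M\sigma^{O(1)}$. This gives the bounds on size and construction time. $\square$

### 4.3 Number of Rounds and Hardness of the Output

**Theorem 4.** *Fix $\epsilon>0$ and $\zeta\in[0,1)$. For both algorithms, the largest number of rounds on data with two labels and at most $u$ unlabeled instances is $2^{\Theta(u)}$. The lower bound holds with three views, $O(u)$ features and $O(u^2)$ seeds, on runs that withdraw no label.*

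**Proof.** Theorem 1 gives the upper bound $3^u$. For the lower bound, apply Lemma 3 with $\sigma=9$ to the network of Lemma 2 with $\ell=0$. The data set has $O(n)$ features, $O(n)$ unlabeled instances and $O(n^2)$ seeds. The instance representing the output node changes its label after round $2^n$, so neither algorithm has stopped by then. Take $n$ proportional to $u$. $\square$

**Theorem 5.** *Fix rational $\epsilon>0$ and $\zeta\in[0,1)$. For both algorithms, deciding whether a given instance has a given label at termination is PSPACE-complete, even with two labels and three views.*

**Proof.** The algorithms terminate by Theorem 1, and running them takes polynomial space.

For hardness, take a deterministic polynomial-space machine that always halts, and an input. Encode its configurations with $\ell$ bits, where $\ell$ is polynomial in the input length and one bit indicates acceptance. Let $G$ be the transition map, with halting configurations fixed, and let $\xi$ be the initial configuration. Then $G$ has a polynomial-size circuit, and $G^{2^\ell}(\xi)$ is the halting configuration.

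Apply Lemma 2 with $n=\ell$, and then Lemma 3 with $\sigma=M$. This takes polynomial time. The instance representing the acceptance bit of the output ends with label $+$ exactly when the machine accepts. $\square$

**Remark:** For the modified algorithm, and for the original one with $\zeta\ge\frac12$, a constant number of seeds suffices. Take $\kappa$ new seeds of each sign, where $(\kappa+\epsilon)/(\kappa+2\epsilon)>1-\eta$. Give the new seeds of each sign two new features, one in view 1 and one in view 2. Turn each old seed into an unlabeled instance, and give it a new feature of its sign from a view that it does not use.

In round 0 all old features have score $\frac12$, so this round restores exactly the old seed labels. By (4), the new features outrank all old ones from then on. The run is thus the old run delayed by one round. Theorem 5 and a lower bound of $2^{\Omega(\sqrt u)}$ rounds therefore hold with $2\kappa$ seeds.

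### 4.4 Relationship to Previous Results

*Variants of the Yarowsky algorithm.* The objectives in [7, 8, 9] are obtained by changing the predictor, the score update or the schedule of updates. For one such variant, which uses majority votes, Haffari and Sarkar [8, Theorem 3] proved a polynomial bound on the number of rounds. Theorem 1 applies to the unchanged algorithm, and Theorem 4 shows that no polynomial bound extends to it. By Theorem 5, no polynomial-time procedure reproduces its output on all inputs unless $\mathrm P=\mathrm{PSPACE}$.

*Disagreement-based learning.* The convergence analysis of Wang and Zhou [10, Theorem 6] concerns two classifiers whose pseudo-labels accumulate and are never revised. Here the pool is fixed, every pseudo-label is recomputed in each round, and there are arbitrarily many teachers.

*Techniques.* Lexicographic potentials are a known tool for load balancing games [11]. The potential $Q$ is a relative of the quadratic objective in [8]. Theorems 4 and 5 parallel the results of Vattani [12] and of Roughgarden and Wang [13] for the $k$-means method. The doubling in Lemma 2 follows the pattern of Savitch's recursion [14]. The use of two opposite trees per node is the standard dual-rail treatment of negation [15].

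## 5 Discussion and Conclusion

The original Yarowsky algorithm always converges. The most confident teacher that changes a label gains agreement, and no rule above it is affected. The resulting objective is lexicographic, and it can improve while the cross entropy grows by any factor.

When labels are never withdrawn, the number of features per instance gives a sharp boundary. Two features guarantee quadratically many rounds, whereas three allow exponentially many rounds and a PSPACE-complete output.

Two matters remain. For the original algorithm with two features per instance and $\zeta\ge1/K$, we have proved termination but have not determined whether the number of rounds is polynomial. Our results also concern the dynamics of the algorithm, and they do not bound the error of its final labels.
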